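# Facets for position based scheduling of chains of arbitrary lengths on a single machine

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the polytope of job-position assignments of $N$ unit-time jobs under precedence constraints. Horváth and Kis found facet-defining parity inequalities for chains of two jobs, and left longer chains and general precedence constraints open. For three or more chains of arbitrary lengths, we show that an inequality on the set of the first $k$ jobs defines a facet if and only if it defines a facet of the corresponding projection and two explicit graphs are connected. If $2\ell^2<k<N-2\ell^2$, where $\ell$ is the largest chain length, then all nontrivial facets of the projection pass this test, and they can be separated in polynomial time. When at least three chains have two or more jobs, we determine exactly which parity inequalities define nontrivial facets. We also extend parity inequalities to arbitrary sets of positions. For $n\ge10$ chains of length two this gives at least $2^{(n-9)^2/8}$ explicit facets, separable in $O(n^2)$ time, whereas the original class has fewer than $n2^n$ members. Finally, we give a sufficient facet condition for general precedence graphs.

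**Keywords** scheduling · polyhedra · facets · parity inequalities

## 1 Introduction

We consider the problem of assigning a set $\mathcal J$ of $N$ unit-time jobs to the positions $[N]=\{1,\dots,N\}$ of a single machine. Each position receives one job, and the resulting sequence has to respect a strict partial order $\prec$. Placing job $u$ in position $j$ costs $w_{u,j}$, and a schedule of least total cost is sought. In the notation of Graham et al. (1979) this is $1|prec,p_j=1|\sum w_{j,\sigma_j}$. We write $Q$ for the convex hull of the assignment matrices of the schedules.

Horváth and Kis (2018) investigate the case of $n$ chains of length two. Their main polyhedral result is a class of *parity inequalities*, which can be separated in polynomial time and define facets of $Q$ under a sufficient condition. These inequalities depend only on the set of jobs in the first $k$ positions, for some $k$. We call every valid inequality of this kind a *$k$-prefix inequality*.

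The aim of this paper is to remove the restriction on the chain lengths, to replace the sufficient condition by an exact one, and to go beyond prefix inequalities. In Section 3 we formulate the problem. Section 4 deals with at least three chains of arbitrary lengths. There we determine the dimension of $Q$, and characterize the facet-defining prefix inequalities in terms of the facets of a projection of $Q$ (Theorems 3 and 4). For parity inequalities we turn this into a closed-form condition, provided that three chains have length at least two (Theorem 5). We then present two further classes: one for arbitrary moduli, and one for arbitrary sets of positions. In Section 5 we use the latter to obtain $2^{\Omega(n^2)}$ efficiently separable facets of the polytope of Horváth and Kis (Theorem 9). In Section 6 we give a sufficient facet condition for precedence graphs that need not consist of chains (Theorem 10).

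## 2 Literature Review

The closest work is that of Horváth and Kis (2018). For $n$ chains of length two they prove strong NP-hardness, and show that $\dim Q=4n^2-6n+1$ if $n\ge3$. They prove that inequality (6) below defines a facet if $k$ is even, $3\le|S|<n$ and $|S|<\min\{k,2n-k\}$, and they indicate a similar result for odd $k$. They also extend validity and separation to other precedence constraints. We claim no novelty for the validity or the separation of (6) and (11), only for their facet properties.

Arbib et al. (2011) give facets for order preserving assignments of two chains to time slots. Queyranne and Wang (1991) and von Arnim and Schulz (1997) study precedence constraints in the space of completion times, which leads to different polyhedra.

We use several classical ideas. Inequality (6) has the form of the inequalities of the parity polytope (Jeroslow, 1975). Section 4.5 builds on the cyclic group polyhedra of Gomory (1969). Section 4.6 uses rounding modulo 2, as do the $\{0,\frac12\}$-cuts of Caprara and Fischetti (1996). The proof of Theorem 4 uses a standard argument on zero-sum sequences. Our separation procedures rely on Grötschel et al. (1988) and on planar cut algorithms (Hadlock, 1975; Barahona, 1982).

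## 3 Problem formulation

Let $x_{u,j}$ indicate that job $u$ is in position $j$. Put $y_{u,j}=\sum_{p\le j}x_{u,p}$ and $y^j=(y_{u,j})_{u\in\mathcal J}$. The schedules are the integer solutions of

$$\sum_{j}x_{u,j}=1\ \ (u\in\mathcal J),\qquad \sum_u x_{u,j}=1\ \ (j\in[N]),\qquad x\ge0,\tag{1}$$

$$y_{v,j}\le y_{u,j-1}\qquad(u\prec v,\ j\in[N]).\tag{2}$$

We use $(y^1,\dots,y^{N-1})$ as coordinates on $Q$. An *ideal* is a set of jobs closed under taking predecessors. The projection $R_j$ of $Q$ onto $y^j$ is the convex hull of the incidence vectors of the ideals of size $j$. For a polytope $F$, let $\operatorname{lin}F$ be the linear space parallel to its affine hull. A schedule or an ideal is *tight* if it satisfies the inequality at hand with equality. Reversing both $\prec$ and the positions gives an isomorphic polytope, and we call this *time reversal*.

For an ideal $I$ and $1\le j<|I|$, a job is *$j$-free in $I$* if it belongs to some, but not all, ideals of size $j$ contained in $I$. These jobs are the nodes of a graph $G_j(I)$. Two of them are adjacent if they are incomparable and occupy positions $j,j+1$ in some schedule of $I$. If $I=\mathcal J$, we omit it. Any two schedules are linked by swaps of consecutive incomparable jobs, so $G_j(I)$ has no isolated nodes.

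Let ${\downarrow}(u,v)$ consist of $u,v$ and their predecessors, and let ${\uparrow}(u,v)$ consist of $u,v$ and their successors. Incomparable jobs $u,v\in I$ are adjacent in $G_j(I)$ if and only if

$$|{\downarrow}(u,v)|-1\le j\le|I|+1-|{\uparrow}(u,v)\cap I|.\tag{3}$$

Indeed, the jobs scheduled before $u,v$ can form any ideal between ${\downarrow}(u,v)\setminus\{u,v\}$ and $I\setminus{\uparrow}(u,v)$, and no other set.

**Lemma 1** *Let $L_j$ be spanned by the vectors $\mathbf 1_u-\mathbf 1_v$, where $uv$ is an edge of $G_j$. Then $\operatorname{lin}Q=L_1\oplus\dots\oplus L_{N-1}$ and $\operatorname{lin}R_j=L_j$.*

*Proof* Swapping $u,v$ in positions $j,j+1$ changes $y^j$ by $\pm(\mathbf 1_u-\mathbf 1_v)$ and changes no other coordinate. Such swaps link all schedules. □

Let $\mathcal F$ be a family of ideals of size $K$, and let $j\ne K$. The graph $\Gamma_j(\mathcal F)$ has all nodes of $G_j$, but only the edges arising from schedules whose first $K$ jobs form a member of $\mathcal F$. For $j<K$, these are the edges of the graphs $G_j(I)$, $I\in\mathcal F$.

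**Lemma 2** *Let an inequality define a facet of $R_k$, with tight ideals $\mathcal F$. If $\Gamma_j(\mathcal F)$ has the same components as $G_j$ for all $j\neq k$, then it defines a facet of $Q$.*

*Proof* Let $F$ be the face of $Q$ that it defines. A swap in positions $j,j+1$ with $j\ne k$ preserves tightness, so $L_j\subseteq\operatorname{lin}F$. The projection of $F$ onto $y^k$ has dimension $\dim L_k-1$. By Lemma 1, $\dim F=\dim Q-1$. □

## 4 Problem $1|chains,p_j=1|\gamma$

### 4.1 Problem formulation

Throughout this section there are $n\ge3$ chains, of lengths $\ell_1,\dots,\ell_n\ge1$, and $\ell=\max_i\ell_i$. The $b$th job of chain $i$ is $(i,b)$. We identify an ideal with the vector $h$, where $h_i$ is its number of jobs from chain $i$. If $h_i>0$, then chain $i$ is a *part* of $h$ and $(i,h_i)$ is a *top* of $h$. Job $(i,b)$ is $j$-free if and only if

$$b\le j\le N-\ell_i+b-1.\tag{4}$$

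Put $y_{(i,0),j}=1$ and $y_{(i,\ell_i+1),j}=0$. For a fixed $k\in[N-1]$, the expression $\eta_{i,b}=y_{(i,b),k}-y_{(i,b+1),k}$ indicates that $h_i=b$, where $h$ is the ideal of the first $k$ jobs. The inequalities $\eta_{i,b}\ge0$ follow from (1)–(2), and a facet defined by one of them is called *trivial*.

A value $b$ is *admissible* for chain $i$ if some ideal of size $k$ has $h_i=b$, that is, if $\max\{0,k-N+\ell_i\}\le b\le\min\{\ell_i,k\}$. A facet contained in a proper face equals that face. Hence a facet of $R_k$ is nontrivial if and only if every admissible value of every chain occurs in a tight ideal.

### 4.2 Dimension of $Q$

**Theorem 1** *Every $G_j$ is connected, and $\dim Q=N^2-\sum_i\ell_i^2-N+1$.*

*Proof* By (3), jobs $(i,b)$ and $(i',b')$ with $i\neq i'$ are adjacent if and only if
$$0\le j+1-b-b'\le N-\ell_i-\ell_{i'}.$$
The right-hand side is positive, as $n\ge3$. If $(i,b)$ and $(i,b+1)$ are $j$-free, then by (4) both are adjacent to $(i',\min\{j-b,\ell_{i'}\})$. So the $j$-free jobs of a chain lie in one component. Any two chains are joined by an edge with $b+b'=\min\{j+1,\ell_i+\ell_{i'}\}$.

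Thus $\dim L_j$ is one less than the number of $j$-free jobs. By (4), each job of chain $i$ is $j$-free for $N-\ell_i$ values of $j$. Lemma 1 gives $\dim Q=\sum_i\ell_i(N-\ell_i)-(N-1)$. □

In particular, the affine hull of $Q$ is given by the equations $\sum_u y_{u,j}=j$ and by fixing $y_{u,j}$ whenever $u$ is not $j$-free. These fixings follow by iterating (2). So every solution of (1)–(2) lies in the affine hull of $Q$.

### 4.3 Prefix inequalities

#### 4.3.1 Separation

**Theorem 2** *Given $k$ and a rational solution $\bar x$ of (1)–(2), one can in polynomial time either confirm that $\bar x$ satisfies all $k$-prefix inequalities, or find a violated inequality that defines a nontrivial facet of $R_k$.*

*Proof* Optimizing over $R_k$ means optimizing a sum $\sum_i\varphi_i(h_i)$ subject to $\sum_ih_i=k$. Dynamic programming over the chains does this in $O(Nk)$ steps. Grötschel et al. (1988, Sections 6.4–6.5) show that if one can optimize over a 0/1 polytope in polynomial time, then for a rational point of its affine hull one can in polynomial time confirm membership or find a violated facet-defining inequality. The facet found is nontrivial, since $\bar x$ satisfies $\eta_{i,b}\ge0$. □

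#### 4.3.2 Facets

Let $\mathcal F$ be the family of tight ideals of a $k$-prefix inequality. Two jobs are adjacent in $\Gamma_{k-1}(\mathcal F)$ exactly when they are tops of the same tight ideal. They are adjacent in $\Gamma_{k+1}(\mathcal F)$ exactly when they are minimal in the complement of the same tight ideal. We regard $\Gamma_0$ and $\Gamma_N$ as connected.

**Theorem 3** *For $n\ge3$ chains of arbitrary lengths, a $k$-prefix inequality defines a facet of $Q$ if and only if it defines a facet of $R_k$ and both $\Gamma_{k-1}(\mathcal F)$ and $\Gamma_{k+1}(\mathcal F)$ are connected.*

The next lemma carries connectivity from one position to all earlier ones. For $1\le j<K$, the *window* of a job $v=(i,b)$ with $b<K$ is the nonempty set
$$W(v)=\{(i,c):\ 1\le c\le\min\{b,j\},\ c>b-(K-j)\}.$$

**Lemma 3** *Let $\mathcal E$ be a family of ideals of size $K$, and let $u,v$ be distinct tops of some $h\in\mathcal E$.*

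*a) If $h$ has at least three parts, then $W(u)$ lies in one component of $\Gamma_j(\mathcal E)$.*

*b) If $W(u)$ lies in one component of $\Gamma_j(\mathcal E)$, then $W(v)$ lies in the same component.*

*Proof* By (4) applied to $h$, the nodes of $G_j(h)$ are the jobs in the windows of the tops of $h$. If $h$ has at least three parts, this graph is connected by Theorem 1. If $h$ has two parts, each job of $W(v)$ has a neighbour in $G_j(h)$, which must belong to $W(u)$. □

*Proof (Theorem 3)* Let $F$ and $F_k$ be the faces defined on $Q$ and $R_k$. Suppose that $F$ is a facet. Then $F_k$ is proper, and $\operatorname{lin}F\subseteq\operatorname{lin}F_k\oplus\bigoplus_{j\ne k}L_j$. Comparing dimensions shows that equality holds and that $F_k$ is a facet.

Assume that $\Gamma_{k-1}(\mathcal F)$ is disconnected, and let $Z$ be one of its components. Every tight schedule satisfies

$$\sum_{v\in Z}(y_{v,k}-y_{v,k-1})=\frac1k\sum_{(i,b)\in Z}b\,\eta_{i,b}.\tag{5}$$

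Indeed, either all tops of the ideal of its first $k$ jobs are in $Z$, and both sides are 1, or none is, and both sides are 0. Take $(k-1)$-free jobs $u\in Z$ and $v\notin Z$. By Theorem 1, $\mathbf 1_u-\mathbf 1_v\in L_{k-1}\subseteq\operatorname{lin}F$, but moving in this direction violates (5). Hence $\Gamma_{k-1}(\mathcal F)$ is connected. By time reversal, so is $\Gamma_{k+1}(\mathcal F)$.

For the converse, by Lemma 2 and time reversal it suffices to show that $\Gamma_j(\mathcal F)$ is connected for $1\le j<k$. We apply Lemma 3 with $\mathcal E=\mathcal F$.

First, the window of some $(k-1)$-free job lies in one component. To see this, take $h\in\mathcal F$. If $h$ has at least three parts, use a). Otherwise $h_i=0$ for some $i$, so $k\le N-\ell_i$. Then $(i,1)$ is both $(k-1)$-free and $j$-free, and its window is $\{(i,1)\}$.

By b) and the connectivity of $\Gamma_{k-1}(\mathcal F)$, the windows of all $(k-1)$-free jobs lie in that component. They cover every $j$-free job $(i,c)$: for $b=\min\{\ell_i,c+k-j-1\}$, job $(i,b)$ is $(k-1)$-free by (4), and its window contains $(i,c)$. □

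*Remark 1* Connectivity can fail for nontrivial facets. Let $k=4$ and $\ell_i\ge4$ for all $i$. The inequality $\sum_i\eta_{i,3}\le\sum_i\eta_{i,1}$ is tight on the ideals of shapes $4$, $3+1$ and $2+2$. In the $4n$ coordinates $\eta_{i,1},\dots,\eta_{i,4}$ these have rank $n+(2n-1)+n$, so they form a facet of $R_4$. However, in $\Gamma_3(\mathcal F)$ the jobs $(i,2)$ are adjacent only to each other.

The next theorem shows that this happens only near the ends of the schedule.

**Theorem 4** *If $2\ell^2<k<N-2\ell^2$, then every inequality that defines a nontrivial facet of $R_k$ defines a facet of $Q$. In this range, therefore, the inequalities found in Theorem 2 define facets of $Q$.*

*Proof* By Theorem 3 and time reversal it suffices to prove that $\Gamma_{k-1}(\mathcal F)$ is connected. By nontriviality, each of its nodes is a top of a tight ideal. Each tight ideal has more than $2\ell$ parts, and its tops form a clique. So it is enough to connect the cliques of two tight ideals $h,h'$ that have no common top.

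Let $U$ be the set of chains that are parts of $h$ or $h'$. The numbers $h_i-h'_i$, $i\in U$, are nonzero, lie in $[-\ell,\ell]$ and sum to zero. Add them up one by one, taking a positive term when the current sum is at most zero, and a negative term otherwise. All partial sums lie in $[1-\ell,\ell]$. As $|U|>2\ell$, two of the first $|U|$ partial sums, counting the empty one, coincide. Hence $\sum_{i\in U'}h_i=\sum_{i\in U'}h'_i$ for some $\emptyset\ne U'\subsetneq U$.

Exchange the coordinates of $h$ and $h'$ in $U'$. This gives two ideals of size $k$ whose slacks sum to zero, so both are tight. The common sums of $h$ and $h'$ over $U'$ and over $U\setminus U'$ are positive. Thus each new ideal shares a top with $h$ and a top with $h'$. □

### 4.4 Parity inequalities

Let $z_{i,k}=\sum_{b=1}^{\ell_i}(-1)^{b-1}y_{(i,b),k}$, which equals $h_i\bmod2$ on a schedule. For $S\subseteq[n]$ with $|S|\not\equiv k\pmod 2$, the parity inequality is

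$$\sum_{i\in S}(1-z_{i,k})+\sum_{i\notin S}z_{i,k}\ge1.\tag{6}$$

Call an ideal $g$ *regular* if $g_i$ is odd exactly for $i\in S$. Inequality (6) is valid because no regular ideal has size $k$. An ideal of size $k$ is tight if exactly one of its coordinates has the wrong parity. For $k\in\{1,N-1\}$ the polytope $R_k$ is a simplex with only trivial facets. The next theorem settles all other $k$.

**Theorem 5** *Suppose that at least three chains have length at least two, and let $2\le k\le N-2$. Let $S'$ be the symmetric difference of $S$ and $\{i:\ell_i\text{ is odd}\}$. Then (6) defines a nontrivial facet of $Q$ if and only if every chain $i$ satisfies*

$$|S\setminus\{i\}|\le\max\{1,\ k+1-\ell_i\}\quad\text{and}\quad|S'\setminus\{i\}|\le\max\{1,\ N-k+1-\ell_i\}.\tag{7}$$

For chains of length two, (7) reduces to $|S|<\min\{k,2n-k\}$. So the theorem contains the facet theorem of Horváth and Kis.

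Call job $(i,b)$ *closing* if $b$ is odd and $i\in S$, or $b$ is even and $i\notin S$. Call it *opening* otherwise. The left-hand side of (6) is $|S|$, plus the number of opening jobs, minus the number of closing jobs, among the first $k$ jobs. Time reversal exchanges $S$ with $S'$, $k$ with $N-k$, and opening with closing jobs.

By (4), the $k$-free jobs of chain $i$ are consecutive, and there are $\min\{\ell_i,k,N-k,N-\ell_i\}$ of them. So $k$-free jobs of both kinds exist. Let $\mathcal E$ be the family of regular ideals of size $k+1$. Let $H$ be the graph on the $k$-free closing jobs in which two jobs are adjacent if they are tops of the same member of $\mathcal E$. The next three lemmas, under the assumptions of Theorem 5, are proved in the appendix.

**Lemma 4** *Condition (7) holds for all chains if and only if every admissible value of every chain occurs in a tight ideal.*

**Lemma 5** *If (7) holds for all chains, then $H$ is connected.*

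**Lemma 6** *If (7) holds for all chains, then $\Gamma_{k-1}(\mathcal F)$ is connected.*

*Proof (Theorem 5)* Necessity follows from Theorem 3 and Lemma 4. Assume (7). Removing a top from a member of $\mathcal E$ gives a tight ideal. So, by Lemma 5, $\operatorname{lin}F_k$ contains $\mathbf 1_u-\mathbf 1_v$ for any two $k$-free closing jobs $u,v$. By time reversal the same holds for opening jobs. Hence $F_k$ has codimension at most one in $R_k$.

The left-hand side of (6) changes in the direction $\mathbf 1_u-\mathbf 1_v\in L_k$, where $u$ is a $k$-free opening job and $v$ is a $k$-free closing job. Thus $F_k$ is a facet of $R_k$, and it is nontrivial by Lemma 4. Lemma 6, time reversal and Theorem 3 complete the proof. □

### 4.5 Residue inequalities

Theorem 4 also yields explicit facets for other moduli. Let $q\ge2$ and $r\in\mathbb Z_q\setminus\{0\}$. Let $\Pi(q,r)$ be the polytope of functions $\pi:\mathbb Z_q\to\mathbb R$ satisfying, for all $g,g'$,
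$$\pi(0)=0,\qquad\pi(g)+\pi(r-g)=1,\qquad\pi(g)+\pi(g')\ge\pi(g+g').$$
Such functions are nonnegative, since $q\pi(g)\ge\pi(0)$. Gomory (1969) shows that the vertices of $\Pi(q,r)$ are the facets of the master cyclic group polyhedron other than the nonnegativity constraints.

Let $a$ be an ideal whose size $|a|$ satisfies $k-|a|\equiv r\pmod q$. By subadditivity,

$$\sum_{i=1}^n\sum_{b=0}^{\ell_i}\pi(b-a_i)\,\eta_{i,b}\ge1\tag{8}$$

is valid for $Q$. For $q=2$ it is a parity inequality.

**Theorem 6** *Let $M=\{i:a_i=0,\ \ell_i\ge q\}$. Suppose that $3\ell\le k-|a|\le q|M|-6\ell$ and $2\ell^2<k<N-2\ell^2$. Then (8) defines a facet of $Q$ for every vertex $\pi$ of $\Pi(q,r)$.*

*Proof* The assumptions give $q\le\ell$ and $|M|\ge9$. Prescribe values $h_i$ on at most three chains so that $\sum(h_i-a_i)\equiv r$ over these chains. Giving every other chain the value $a_i$ leaves a deficit, relative to size $k$, that is a multiple of $q$ between $0$ and $q(|M|-3)$. So we can reach size $k$ by raising some other chains of $M$ from $0$ to $q$. Only the prescribed chains contribute to (8).

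Below, residues used as values are taken from $\{0,\dots,q-1\}$. Any value $b$ on a chain $i$, together with $r-b+a_i$ on a chain $t\in M\setminus\{i\}$, gives a tight ideal. The values $r,r,-r$ on three chains of $M$ give an ideal that is not tight.

Let $\sum_i\varphi_i(h_i)=\gamma$ hold for all tight ideals. Comparing the values $(q,0,r)$ and $(0,q,r)$ on three chains of $M$ shows that $\varphi_t(q)-\varphi_t(0)$ is the same for all $t\in M$. After subtracting a multiple of $\sum_ih_i=k$ and suitable constants, we have $\varphi_i(a_i)=0$ for all $i$ and $\varphi_t(q)=0$ for $t\in M$.

The tight ideals above now give $\varphi_i(b)=\gamma-\varphi_t(r-b+a_i)$. Since $t$ can avoid any two given chains, $\varphi_i(b)=\psi(b-a_i)$ for a single function $\psi$ on $\mathbb Z_q$. It satisfies $\psi(0)=0$ and $\psi(g)+\psi(r-g)=\gamma$. If $\pi(g)+\pi(g')=\pi(g+g')$, then the values $g,g',r-g-g'$ on three chains of $M$ give a tight ideal, so $\psi(g)+\psi(g')=\psi(g+g')$.

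Hence $\pi\pm\epsilon(\psi-\gamma\pi)\in\Pi(q,r)$ for small $\epsilon>0$, which forces $\psi=\gamma\pi$. So (8) defines a nontrivial facet of $R_k$, and Theorem 4 applies. □

### 4.6 Generalized parity inequalities

We now replace the first $k$ positions by an arbitrary set $T\subseteq[N]$. A *placement* of chain $i$ is a set $X$ of $\ell_i$ positions, which its jobs occupy in order. Pairwise disjoint placements of some chains always extend to a schedule.

Placements correspond to the paths from the source $(0,0)$ to the sink $(\ell_i,N-\ell_i)$ of a directed grid $D_i$. Node $(b,c)$ means that $b$ of the first $b+c$ positions belong to $X$. The use of an arc $e$ is indicated by

$$\xi_e=\begin{cases}x_{(i,b),b+c}&\text{for the job arc }(b-1,c)\to(b,c),\\ y_{(i,b),b+c-1}-y_{(i,b+1),b+c}&\text{for the skip arc }(b,c-1)\to(b,c).\end{cases}$$

Constraints (1)–(2) imply $\xi_e\ge0$.

A *parity function of type $a\in\{0,1\}$* for chain $i$ is an expression $f=\sum_{e\in D_i}c_e\xi_e$ with integer coefficients such that every placement $X$ satisfies
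$$f(X)\ge0\qquad\text{and}\qquad f(X)\equiv|X\cap T|+a\pmod2.$$
We call $f(X)$ the *value* of $X$. The function is *reduced* if every arc of $D_i$ lies on a source-sink path of value at most 1.

Take a parity function $f_i$ of type $a_i$ for each chain, such that $|T|+\sum_ia_i$ is odd. Then

$$\sum_{i=1}^nf_i\ge1\tag{9}$$

is valid for $Q$, since on each schedule the left-hand side is nonnegative and odd. Inequality (6) is a special case with $T=[k]$.

#### 4.6.1 Separation

**Theorem 7** *Given $T$ and a rational solution $\bar x$ of (1)–(2), an inequality (9) with smallest left-hand side at $\bar x$ can be found in polynomial time. For bounded $\ell$, $O(nN)$ steps suffice.*

*Proof* We minimize $f(\bar x)$ for each chain and each type, and give each chain its cheaper type. If the total parity is wrong, we change the type of the chain for which this costs least.

Fix a chain and a type $a$. As $\bar x$ lies in the affine hull of $Q$, the vector $\bar\xi$ is a nonnegative unit flow. Replace $c$ by the reduced costs with respect to the distances from the source, and add the distance of the sink to the arcs entering the sink. This preserves $f$ on all unit flows and makes $c\ge0$.

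Let $\tau_e=1$ for the job arcs whose position is in $T$, and $\tau_e=0$ otherwise. All paths from the source to a node $v$ have the same $(c-\tau)$-length $\rho(v)$ modulo 2, because they have a common continuation to the sink. Thus
$$c_{uv}\equiv\tau_{uv}+\rho(u)+\rho(v)\pmod 2,\qquad\rho(\text{source})=0,\quad\rho(\text{sink})=a.$$
Reducing $c$ modulo 2 does not increase $f(\bar x)$. Conversely, each such labelling $\rho$ defines a parity function with 0/1 coefficients.

It remains to find a cut of $D_i$ of minimum weight for the edge weights $(-1)^{\tau_e}\bar\xi_e$. The condition on the sink is enforced by a source-sink edge of large positive or negative weight. The graph remains planar, and in planar graphs an optimal cut can be found in polynomial time for weights of arbitrary sign (Hadlock, 1975; Barahona, 1982). For bounded $\ell$, dynamic programming over the labellings of the columns of $D_i$ takes $O(N)$ steps. □

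#### 4.6.2 Facets

Put $T_0=T$ and $T_1=[N]\setminus T$. Let $B_0$ be the longest initial interval of $[N]$ inside $T_0$, and $B_1$ the longest final interval inside $T_1$. Let $M_\varepsilon=T_\varepsilon\setminus B_\varepsilon$ for $\varepsilon=0,1$, and write $z_j(X)=|X\cap[j]|\bmod2$. For a chain of length two,
$$f^0(X)=z_{N-|B_1|}(X)+|X\cap M_1|,\qquad f^1(X)=z_{|B_0|}(X)+|X\cap M_0|$$
are parity functions of type 0.

**Theorem 8** *Suppose that an inequality (9) has the following properties.*

*i) $|B_0|,|B_1|\ge2\ell+1$.*

*ii) There are two disjoint sets of chains of length two, the 0-fillers and the 1-fillers. There are at least $|M_\varepsilon|/2+3$ $\varepsilon$-fillers, and each has the function $f^\varepsilon$.*

*iii) For any $2\ell+2$ positions, the other chains have pairwise disjoint placements of value 0 that avoid these positions.*

*Then (9) defines a facet of $Q$ if and only if every $f_i$ is reduced.*

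*Sketch of the proof* Given an equation that holds on the face, we first normalize it on the fillers. The fillers then absorb any change in the placement of a single chain, so the chains can be treated one at a time.

A placement of an $\varepsilon$-filler is *standard* if it lies within $T_\varepsilon$, within $B_0$ or within $B_1$. A *bridge* consists of one position of $B_0$ and one of $B_1$. For a filler, standard placements have value 0 and bridges have value 1. A function on the placements of a chain is *affine* if it is affine in the $x$-variables of that chain. The next three lemmas are proved in the appendix, the first two under i)–iii).

**Lemma 7** *Suppose that all non-fillers and at most three fillers have pairwise disjoint placements of total value 1. Then these extend to a tight schedule in which the other fillers have standard placements.*

**Lemma 8** *Let $\sum_i\varphi_i(X_i)=\gamma$ hold for all tight schedules $(X_1,\dots,X_n)$, where each $\varphi_i$ is affine. After adding equations valid for $Q$ and adjusting constants, the functions $\varphi_i$ of the fillers vanish on standard placements and take a common value $\lambda$ on bridges.*

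**Lemma 9** *Let $f$ be reduced. An affine function that is constant on the placements with $f\le1$ is constant on all placements.*

*Proof (Theorem 8)* Let all $f_i$ be reduced. The face is nonempty: put a filler on a bridge, and apply iii) and Lemma 7. It is proper, since a schedule with two fillers on bridges is not tight.

Take an equation that holds on the face, normalized as in Lemma 8. Let $X,X'$ be placements of value at most 1 of any chain $i$. By i) there is a bridge $Y$ disjoint from $X\cup X'$. By iii), the non-fillers other than $i$ have disjoint placements of value 0 outside $X\cup X'\cup Y$. Let $\kappa$ be the sum of their $\varphi$-values. Put chain $i$ on $X$, and if $f_i(X)=0$, put a filler other than $i$ on $Y$. Lemma 7 gives a tight schedule, so
$$\varphi_i(X)+\lambda(1-f_i(X))+\kappa=\gamma.$$
The same holds for $X'$. By Lemma 9, $\varphi_i-\lambda f_i$ is constant. Hence, up to equations valid for $Q$, our equation is $\lambda$ times $\sum_if_i=1$, and the face is a facet.

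Conversely, suppose that an arc $e$ of $D_i$ lies on no path of value at most 1. Then the face is contained in the proper face $\xi_e=0$. The containment is strict: give chain $i$ a placement of value 0, put two other fillers on bridges, and extend to a schedule. So the face is not a facet. □

## 5 Problem $1|2\text{-}chains,p_j=1|\gamma$

We return to $n$ chains of length two, so $N=2n$. Here there are fewer than $n2^n$ inequalities (6).

**Theorem 9** *For $n\ge10$ chains of length two, there is an explicit family of inequalities (9) that define at least $2^{(n-9)^2/8}$ distinct facets of $Q$. Every member of the family is facet-defining, and the family can be separated in $O(n^2)$ steps.*

*Proof* Let $m=\lfloor(n-6)/4\rfloor$, let $E_t=\{4t+2,4t+3\}$ for $t\in[m]$, and let $T=[4m+5]\setminus\bigcup_tE_t$. Then $|T|$ is odd, $|B_0|=5$, $|B_1|\ge7$ and $|M_0|=|M_1|=2m$. For $\Lambda\subseteq[m]$,

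$$f_\Lambda(X)=z_{4m+5}(X)+\sum_{t\in\Lambda}|X\cap E_t|+\sum_{t\in[m]\setminus\Lambda}\bigl(z_{4t+1}(X)+z_{4t+3}(X)\bigr)\tag{10}$$

is a parity function of type 0. Give the first $m+3$ chains the function $f^0$, and the next $m+3$ chains the function $f^1$. Give each of the other $n-2m-6$ chains an arbitrary function $f_{\Lambda_i}$.

Conditions i) and ii) of Theorem 8 hold. Every $f_\Lambda$ vanishes on the pairs within $B_0$ and within $B_1$. After six positions are deleted, these two intervals still contain at least $n-2m-4$ disjoint such pairs, so iii) holds too.

Next we show that the functions are reduced. For each of them, the positions are split into intervals of length at least two, and some positions other than interval endpoints are marked. The value of a pair is its number of marked positions plus the number of interval borders between its two positions. Hence the following pairs have value at most 1:

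- a position together with the nearest endpoint strictly to its right, or strictly to its left;
- the nearest endpoints strictly to the left and to the right of a position $p$, where $1<p<N$.

Pairs of the first kind cover all job arcs. They include $\{N-1,N\}$ and $\{1,2\}$, which cover the skip arcs with $b=0$ and $b=2$. Pairs of the second kind cover the skip arcs with $b=1$. By Theorem 8, all our inequalities define facets.

Suppose that two members of the family have $t\in\Lambda_i\setminus\Lambda_i'$. Then $f_{\Lambda_i'}(E_t)=0$ and $f_{\Lambda_i}(E_t)=2$. As in the proof of Theorem 8, some schedule that is tight for the primed inequality has chain $i$ on $E_t$, and it is not tight for the other one. So we obtain $2^{m(n-2m-6)}\ge2^{(n-9)^2/8}$ distinct facets.

To separate the family, choose for each $i$ and $t$ independently the cheaper of the two alternatives in (10). □

## 6 Problem $1|prec,p_j=1|\gamma$

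Now let $\prec$ be any partial order. Suppose that $\mathcal J$ is partitioned into a set $\mathcal A$ of minimal jobs, a set $\mathcal B$ of maximal jobs, and pairs $u_t\prec v_t$, $t\in[m]$. The *blocks* are the pairs and the single jobs of $\mathcal A\cup\mathcal B$. If $k-|\mathcal A|$ is odd, then

$$\sum_{u\in\mathcal A}(1-y_{u,k})+\sum_{u\in\mathcal B}y_{u,k}+\sum_{t=1}^m(y_{u_t,k}-y_{v_t,k})\ge1\tag{11}$$

is valid, since on each schedule its terms are nonnegative and their sum is odd.

**Theorem 10** *Suppose that shrinking each pair to a node, and deleting loops, leaves the precedence graph acyclic, so that reachability partially orders the blocks. Suppose that the blocks comparable with any given block, including itself, contain at most $d$ jobs in total. If $k-|\mathcal A|$ is odd and $|\mathcal A|+4d\le k\le N-|\mathcal B|-4d$, then (11) defines a facet of $Q$.*

The precedence graph may be connected. For example, if it has maximum degree $\Delta$ and no directed path with two arcs, then any induced matching can serve as the set of pairs, with $d=\Delta^2+\Delta+1$.

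*Proof* Call an ideal *regular* if it contains $\mathcal A$, avoids $\mathcal B$ and splits no pair. The jobs of $\mathcal B$ and the jobs $u_t$ are *opening*, and the others are *closing*. The assumptions give $m\ge4d$, and $r=(k-|\mathcal A|-1)/2$ satisfies $2d\le r\le m-2d-1$. A block is comparable with at most $d/2$ pairs, so any two blocks are both incomparable with some pair.

We use the following observation.

(∗) Given at most three pairwise incomparable blocks, there are regular ideals of sizes $k-1$ and $k+1$ that contain every block strictly below one of them and no block strictly above one of them. For each given block that is a pair, we may prescribe whether it is included.

Indeed, the smallest regular ideal meeting these containment requirements has at most $3d/2$ pairs, and the largest misses at most $3d/2$ pairs. Going from one to the other, pair by pair, we pass through ideals with $r$ and $r+1$ pairs.

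If $u,u'$ are opening jobs in incomparable blocks, then (∗) gives a regular ideal $I$ such that $I\cup\{u\}$ and $I\cup\{u'\}$ are tight. Passing through a pair incomparable with both blocks, we get $\mathbf 1_u-\mathbf 1_{u'}\in\operatorname{lin}F_k$ for any two opening jobs. By time reversal the same holds for closing jobs, so $\dim F_k\ge N-2$.

Take three pairwise incomparable pairs, say $t=1,2,3$. Take $I$ of size $k-1$ from (∗), containing only the first of them. The ideal $(I\setminus\{v_1\})\cup\{u_2,u_3\}$ has size $k$ and is not tight. Since $\dim R_k\le N-1$, the face $F_k$ is a facet of $R_k$.

By time reversal, it remains to verify the condition of Lemma 2 for $j<k$. Note that ${\downarrow}(u,v)$ and ${\uparrow}(u,v)$ always have at most $2d$ jobs.

First let $j<2d$, and let $uv$ be an edge of $G_j$. The blocks of $u$ and $v$ and those below them include at most $d$ pairs. Let $I$ be the ideal formed by these pairs and $\mathcal A$. If $u,v\notin\mathcal B$, extend $I$ to a regular ideal with $r$ pairs and add the first job of a further pair. If exactly one of $u,v$ is in $\mathcal B$, extend $I$ in the same way and add that job instead. In both cases we obtain a tight ideal containing $u$ and $v$. As $j<k+1-2d$, (3) shows that $uv$ is an edge of $\Gamma_j(\mathcal F)$.

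If $u,v\in\mathcal B$, we join them by a path. Take a schedule with $u,v$ in positions $j,j+1$, and let $J$ be the ideal of its first $j-1$ jobs. At least $2m-(j-1)>0$ jobs lie outside $J\cup\mathcal B$. Let $w$ be minimal among them. No job of $\mathcal B$ has a successor, so all predecessors of $w$ are in $J$. Thus $uw$ and $vw$ are edges of $G_j$, and by the previous case they are edges of $\Gamma_j(\mathcal F)$. Hence the two graphs have the same components.

Now let $2d\le j<k$. Let $u$ be any job, and let $v$ be the second job of a pair incomparable with the block of $u$. Some tight ideal has both $u$ and $v$ as maximal jobs:

- If $u$ is opening, take $I$ of size $k-1$ from (∗) with $v\in I$ and $u\notin I$, and add $u$.
- If $u$ is closing, choose a pair $t$ incomparable with both blocks. Take $I$ of size $k-1$ from (∗) with $u,v\in I$ and $u_t\notin I$, and add $u_t$.

By (3), $uv$ is an edge of $\Gamma_j(\mathcal F)$. Any two jobs have a common such $v$, so $\Gamma_j(\mathcal F)$ is connected. □

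## 7 Conclusions, final remarks and future work

For three or more chains of arbitrary lengths, whether a facet of $R_k$ gives a facet of $Q$ is decided at positions $k-1$ and $k+1$. This led to an exact facet condition for parity inequalities when three chains have length at least two, and to facets derived from cyclic groups. Allowing arbitrary sets of positions raised the size of the explicit, efficiently separable class of facets for chains of length two from $2^{O(n)}$ to $2^{\Omega(n^2)}$.

Theorem 7 takes the set $T$ as input, and the complexity of separation over all $T$ remains open. For general precedence graphs our facet condition is only sufficient. We have not tested the new inequalities computationally.

## 8 Appendix

### 8.1 Proof of Lemma 4

Fix a chain $i$, and put $\alpha_i=|S\setminus\{i\}|$ and $\beta_i=N-\ell_i-|S'\setminus\{i\}|$. The regular ideals of the other chains have the sizes $\alpha_i,\alpha_i+2,\dots,\beta_i$. As $b$ runs over the admissible values, $k-b$ runs from $\max\{0,k-\ell_i\}$ to $\min\{k,N-\ell_i\}$. So (7) is equivalent to the requirement that every admissible $b$ satisfies

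$$\alpha_i-1\le k-b\le\beta_i+1.\tag{12}$$

In a tight ideal with $h_i=b$, at most one other coordinate has the wrong parity, which implies (12).

Conversely, let $b$ be admissible and satisfy (12). If $b$ has the wrong parity, then $k-b\equiv\alpha_i\pmod2$, and we take a regular ideal of size $k-b$ on the other chains. Otherwise $k-b\not\equiv\alpha_i$. If $k-b>\alpha_i$, we add a job to a regular ideal of size $k-b-1$ on the other chains. If $k-b=\alpha_i-1$, we remove a job from one of size $\alpha_i$. Both are possible, since $0\le k-b\le N-\ell_i$. In each case, setting $h_i=b$ gives a tight ideal. □

### 8.2 Proof of Lemma 5

Let $(i,b)$ be a $k$-free closing job, and put $s=k+1-b\ge1$. Both $b-1$ and $b$ are admissible, and $s\equiv\alpha_i\pmod2$. So (12) gives $\alpha_i\le s\le\beta_i$. Thus every node of $H$ is a top of a member of $\mathcal E$, and in particular $\mathcal E\ne\emptyset$. Conversely, all tops of a member of $\mathcal E$ with at least two parts are nodes of $H$.

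Suppose that $(i,b+2)$ is also $k$-free. Take a regular ideal $g$ of size $s-2\ge1$ on the other chains. Since $s\le\beta_i$, some coordinate $g_t$ can be raised by 2. We can choose $t$ so that $g$ has a part other than $t$. This is clear if $g$ has two or more parts. If it has one part, let $t$ be a chain of length at least two different from that part and from $i$. The top of a part other than $t$ is then adjacent to both $(i,b)$ and $(i,b+2)$. So the nodes of $H$ in one chain lie in one component.

We have $|S|\le k-1$. Otherwise $|S|\ge k+1\ge3$ by parity, and (7) would force $\ell_i\le1$ for all $i$.

Let $i\neq i'$ be chains that contain closing jobs. The smallest regular ideal with parts $i$ and $i'$ has size $|S|+2|\{i,i'\}\setminus S|$. If this is at most $k+1$, the ideal extends to a member of $\mathcal E$, because $\mathcal E\ne\emptyset$. Then $H$ has an edge between the two chains. The size bound holds whenever $i\in S$, which settles the case $S\neq\emptyset$. If $S=\emptyset$, then $k\ge3$ and the bound holds for all $i,i'$. □

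### 8.3 Proof of Lemma 6

Removing a top from a member of $\mathcal E$ gives a tight ideal, so $\Gamma_{k-1}(\mathcal E)$ is a subgraph of $\Gamma_{k-1}(\mathcal F)$. We apply Lemma 3 to $\mathcal E$, with $K=k+1$ and $j=k-1$. The window of $(i,b)$ consists of the jobs $(i,c)$ with $c\in\{b-1,b\}$ and $1\le c\le k-1$.

First we find a node of $H$ whose window lies in one component of $\Gamma_{k-1}(\mathcal E)$.

- If $k=2$, every window is a single job.
- If $k=3$ and $S=\emptyset$, let chains $1,2,3$ have length at least two. Job $(i,1)$ is adjacent to $(i',2)$ for all distinct $i,i'\le3$. These edges form a 6-cycle containing the window of $(1,2)$.
- In all other cases $\max\{|S|,6-|S|\}\le k+1$, by $|S|\le k-1$ and parity. Give the chains of $S$ the value 1. If $|S|<3$, give $3-|S|$ further chains the value 2. This regular ideal extends to a member of $\mathcal E$ with at least three parts, and Lemma 3 a) applies.

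By Lemma 3 b) and Lemma 5, the windows of all nodes of $H$ lie in one component $Z$ of $\Gamma_{k-1}(\mathcal F)$. So $Z$ contains every $k$-free closing job $(i,b)$ with $b<k$.

Let $v$ be any $(k-1)$-free job. By Lemma 4 it is a top of a tight ideal $h$, which has at least two parts by (4). It suffices to find a $k$-free closing top of $h$, for that top belongs to $Z$ and is equal or adjacent to $v$.

At most one top of $h$ is opening, so we are done if all tops are $k$-free. If the top in chain $i$ is not $k$-free, then by (4) $h$ contains all other chains completely, and hence not all of chain $i$. The $n-1\ge2$ other tops are then $k$-free, and one of them is closing. □

### 8.4 Proof of Lemma 7

The fillers have type 0. So the number of occupied positions of $T_0$ is congruent to $1+\sum_ia_i\equiv|T_0|$ modulo 2. Thus $T_0$ has an even number of empty positions. So does $T_1$, because only chains of length two remain.

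Pair the empty positions within each $T_\varepsilon$ so that at most $\lceil|M_\varepsilon|/2\rceil$ pairs meet $M_\varepsilon$. By ii), enough $\varepsilon$-fillers remain to take these pairs. All other pairs lie within $B_0$ or within $B_1$, and we give them to the remaining fillers arbitrarily. □

### 8.5 Proof of Lemma 8

Disjoint placements of two fillers with total value at most 1 extend to a tight schedule. To see this, put a third filler on a bridge if the total is 0, and then apply iii) and Lemma 7. Consequently, rearranging the two fillers on their four positions, with the same total value, preserves the sum of their $\varphi$-values.

We may add constants to the $\varphi_i$. By (1), we may also subtract $\sum_{p\in X}\omega(p)$ from every $\varphi_i(X)$, for any $\omega:[N]\to\mathbb R$. In both cases $\gamma$ is adjusted accordingly.

Let $i,i'$ be $\varepsilon$-fillers. Exchanging their placements shows that $\varphi_i-\varphi_{i'}$ takes equal values on disjoint pairs within $T_\varepsilon$. As $|T_\varepsilon|\ge5$, the disjointness graph of these pairs is connected. After adding constants, all $\varepsilon$-fillers therefore have the same function $\varphi$ on these pairs.

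For distinct $p,p',j,j'\in T_\varepsilon$, rearrangement gives
$$\varphi(\{p,j\})-\varphi(\{p',j\})=\varphi(\{p,j'\})-\varphi(\{p',j'\}).$$
Call this difference $\delta(p,p')$. Using a common $j$ shows that $\delta(p,p')+\delta(p',p'')=\delta(p,p'')$. So $\delta(p,p')=\omega(p)-\omega(p')$ for some $\omega$ on $T_\varepsilon$. Then $\varphi(\{p,j\})-\omega(p)-\omega(j)$ is unchanged when one position is replaced, and hence is constant. After subtracting $\omega$ and constants, every $\varepsilon$-filler has $\varphi_i=0$ within $T_\varepsilon$.

Next put a 0-filler $i$ on $X\subseteq B_0$ and a 1-filler $i'$ on $Y\subseteq B_1$, and exchange them. We get $\varphi_i(Y)+\varphi_{i'}(X)=0$ for all such choices. So $\varphi_i(Y)=\mu$ and $\varphi_{i'}(X)=-\mu$ for a constant $\mu$. Subtract $\mu|X\cap T_1|/2$ from every function, and add $\mu$ to those of the 1-fillers. Now all fillers have $\varphi_i=0$ on standard placements.

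Finally, put one filler on a bridge and another on a disjoint pair within $B_0$. Exchanging two positions of $B_0$ between them shows that the $\varphi$-value of the bridge does not depend on its position in $B_0$. The same argument applies to $B_1$. Exchanging the whole placements shows that this value is the same for all fillers. □

### 8.6 Proof of Lemma 9

Let $\psi$ be the affine function. Fix an arborescence of shortest paths from the source of $D_i$, with respect to the coefficients of $f$. Using node potentials, write $\psi$ as a constant plus arc weights that vanish on the arborescence.

Let $e=(u,v)$ be any arc, and let $P$ be a shortest path from $v$ to the sink. The tree path to $u$, followed by $e$ and $P$, is a shortest path through $e$, so its value is at most 1. The tree path to $v$ followed by $P$ has no larger value. Hence $\psi$ agrees on these two paths. Their $\psi$-values differ by the weight of $e$, so this weight is zero. □
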